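# A Dichotomy for the Sherali-Adams and Lasserre Relaxations of Valued Constraint Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lasserre hierarchy refines the Sherali-Adams and Lovász-Schrijver hierarchies. We determine the finite valued constraint languages for which its advantage over the Sherali-Adams hierarchy is only a constant factor in the level. They are those satisfying the algebraic condition for polynomial time solvability, which is the presence of a cyclic operation in a fractional polymorphism. On every instance over such a language, the Lasserre bound of level $t$ is no stronger than the Sherali-Adams bound of level $3t$. Moreover, the Sherali-Adams bound of level $k$ is no stronger than the basic linear relaxation, once the values excluded by $(k+2)$-consistency are deleted. Here levels count variables of the instance and must be large enough to cover its constraints. For every other language, a fixed Lasserre level beats $\Omega(n^{1/3})$ Sherali-Adams levels on some instances with $n$ variables. The proofs use no complexity assumption.

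**Keywords:** lift-and-project, linear relaxation, semidefinite relaxation, local consistency, valued constraint satisfaction, cyclic polymorphism.

## 1 Introduction

Consider the problem of minimizing a sum of cost functions, each depending on a few variables with values in a finite set. It has a standard $0-1$ formulation, whose linear relaxation is a polytope $K$. The constructions of Sherali and Adams (1990), Lovász and Schrijver (1991) and Lasserre (2001) strengthen $K$ to sets $S_t(K)$, $N_+^t(K)\subseteq N^t(K)$ and $Q_t(K)$, respectively. Laurent (2003) proved that
$$Q_t(K)\subseteq S_t(K)\cap N_+^t(K).$$
She also located the difference between the first and the last construction. Sherali and Adams impose positive semidefiniteness on blocks of a moment matrix that involve few variables, and Lasserre imposes it on a block that involves all of them. We ask when the local conditions can replace the global one.

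A much simpler way of strengthening $K$ is *local consistency*. One lists the feasible assignments to each set of at most $k$ variables and repeatedly deletes those that do not agree with the other lists. The coordinates of $K$ belonging to deleted values are then fixed to zero. This only replaces $K$ by one of its faces.

These methods have been classified by the problems that they solve exactly. Fix a finite set $\Gamma$ of allowed cost functions, called a *language*. If $\Gamma$ satisfies an algebraic condition, which we call being *cyclic*, then the problem is solvable in polynomial time. Otherwise it is NP-hard (Kozik and Ochremiak 2015, Bulatov 2017, Kolmogorov, Krokhin and Rolínek 2017, Zhuk 2020). Thapper and Živný (2017, 2018) showed that either a fixed Sherali-Adams level solves all instances over $\Gamma$, or some instances need linearly many Lasserre levels. See also Atserias and Ochremiak (2019). Many cyclic languages are of the second kind, and for them these worst-case results do not compare the methods on a given instance.

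Comparisons on individual instances are known in special cases. For linear equations modulo 2, Grigoriev (2001) and Schoenebeck (2008) obtained Lasserre solutions from the absence of narrow refutations. For graph isomorphism, Atserias and Ochremiak (2018) showed that the two hierarchies agree up to a constant factor in the level, and Roberson and Seppelt (2024) obtained the factor 3.

We prove a comparison for all cyclic languages. Let $\mathrm{SA}_k$ and $\mathrm{Las}_t$ denote the Sherali-Adams and Lasserre lower bounds, with levels counting variables of the instance. Let $\mathrm{LP}_k$ be the minimum over the face of $K$ given by $k$-consistency. If $\Gamma$ is cyclic, and $k$ and $2t$ are at least its largest arity, then every instance satisfies
$$\mathrm{LP}_k\le \mathrm{SA}_k\le \mathrm{LP}_{k+2},\qquad \mathrm{SA}_{2t}\le \mathrm{Las}_t\le \mathrm{SA}_{3t}.\tag{1}$$
Moreover, $(k+1)$-consistency implies that the Sherali-Adams relaxation of level $k$ is feasible. So any lower bound for local consistency over a cyclic language is also a lower bound for the Lasserre hierarchy. The constants do not depend on $\Gamma$ or on its domain. Conversely, for a language that is not cyclic, a fixed Lasserre level can beat polynomially many Sherali-Adams levels.

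The inequalities (1) concern the objective function of the instance, which is built from $\Gamma$. They are not inclusions between convex sets.

The proofs study probability distributions that are unchanged when a cyclic operation is applied to independent samples. Iterated polymorphisms were applied to distributions by Kun and Szegedy (2016), and by Brown-Cohen and Raghavendra (2016), who proved a decay of correlations for cyclic operations. Our starting point is that the fixed point equation has finitely many *complex* solutions. For (1) we also use theorems of Kozik (2016) and of Kolmogorov, Krokhin and Rolínek (2017), which we apply to auxiliary instances.

Section 2 defines the relaxations and Section 3 contains the algebraic tools. We prove (1) in Section 4. Section 5 gives two examples concerning the constants, and Section 6 treats the languages that are not cyclic.

## 2 The relaxations

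Let $D$ be a finite set. A *language* $\Gamma$ is a finite set of functions $\phi:D^{s}\to\mathbb Q\cup\{\infty\}$ of arities $1\le s\le r$. It is *crisp* if all values are $0$ or $\infty$.

An *instance* $I$ has variables $V=\{1,\dots,n\}$ and a finite list of terms $C$. The term $C$ has a scope $V_C\subseteq V$ and a cost function $\phi_C$ on $D^{V_C}$. This function arises from a member of $\Gamma$ by substituting variables, possibly with repetitions, and multiplying by a nonnegative rational weight, where $0\cdot\infty=\infty$. The goal is to minimize $\sum_C\phi_C$ over $D^V$. For $U\subseteq V$, let $\mathrm{Sol}_U$ be the set of assignments in $D^U$ giving finite cost to all terms with $V_C\subseteq U$. We write $|_T$ both for restrictions of assignments and for marginals of distributions.

**The basic relaxation.** The polytope $K$ has nonnegative coordinates $x_{i,b}$ ($i\in V$, $b\in D$) and $x_{C,a}$ ($a\in D^{V_C}$, $\phi_C(a)<\infty$), subject to
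$$\sum_b x_{i,b}=1,\qquad \sum_{a:\,a_i=b}x_{C,a}=x_{i,b}\quad(i\in V_C).$$
The objective is $\sum_{C,a}\phi_C(a)x_{C,a}$. A minimum over the empty set is $\infty$.

**Local consistency.** A *$k$-consistent family* consists of nonempty sets $R_U\subseteq \mathrm{Sol}_U$ ($|U|\le k$) with $R_U|_T=R_T$ for $T\subseteq U$. If one exists, $I$ is *$k$-consistent*. The union of all such families is then the largest one. We let $\mathrm{LP}_k(I)$ be the minimum over the face of $K$ on which $x_{i,b}=0$ whenever $b\notin R_{\{i\}}$ in the largest family. If $I$ is not $k$-consistent, $\mathrm{LP}_k(I):=\infty$.

**The two hierarchies.** A *solution of level $k$* consists of probability distributions $\mu_U$ on $D^U$ ($|U|\le k$) with $\mu_U|_T=\mu_T$ for $T\subseteq U$. For $k\ge r$ its cost is $\sum_C\mathbb E_{\mu_{V_C}}\phi_C$, and $\mathrm{SA}_k(I)$ is the minimum cost. For $2t\ge r$, $\mathrm{Las}_t(I)$ is the minimum cost of a solution of level $2t$ whose *moment matrix*
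$$M_t(\mu):=\big(\mu_{T\cup U}\{x: x|_T=a,\ x|_U=b\}\big)_{(T,a),(U,b)},\qquad |T|,|U|\le t,$$
is positive semidefinite. The supports of a solution of finite cost form a consistent family. Hence
$$\mathrm{LP}_k(I)\le\mathrm{SA}_k(I),\qquad \mathrm{SA}_{2t}(I)\le \mathrm{Las}_t(I).\tag{2}$$

These are the customary forms of the hierarchies for constraint problems. Let $s_k(I)$ and $q_t(I)$ be the minima of the objective over the sets $S_k(K)$ and $Q_t(K)$ of Laurent (2003). The next lemma records the standard translation.

**Lemma 1.** *For $k\ge r$ we have $\mathrm{SA}_k\le s_k\le \mathrm{SA}_{r(k+1)}$. For $t\ge1$ we have $q_t\le\mathrm{Las}_{r(t+1)}$, and $\mathrm{Las}_t\le q_{2t}$ if $2t\ge r$.*

*Proof.* Each coordinate of $K$ is the indicator of an event on at most $r$ variables. Given a solution $\mu$ of finite cost, assign to a product of coordinates the probability of the intersection of their events. Each constraint of $K$ involves at most $r$ variables of $V$ and holds almost surely. This gives the upper bound on $s_k$.

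For $Q_t(K)$, the moment matrix is indexed by functions of at most $r(t+1)$ variables, so it is positive semidefinite if $M_{r(t+1)}(\mu)$ is. The matrices attached to the equations vanish. Those attached to the bounds are positive semidefinite by Lemma 5 of Laurent (2003).

Conversely, let $y$ be the linear functional on multilinear polynomials that witnesses a point of $S_k(K)$. For $b\in D^U$ put $m_b:=\prod_{i\in U}x_{i,b_i}$ and $\mu_U(b):=y(m_b)$. Multiplying the equations $\sum_b x_{i,b}=1$ by monomials shows that $\mu$ is a solution of level $k$.

Let $a\ne b$ in $D^{V_C}$, say $a_i\ne b_i$. Multiplying the valid inequality $x_{C,a}\le1-x_{i,b_i}$ by $m_b$ gives $y(m_bx_{C,a})=0$. Now multiply $\sum_ax_{C,a}=1$ by $m_b$. This gives $y(m_b)=0$ if $\phi_C(b)=\infty$, and $y(m_b)=y(m_bx_{C,b})\le y(x_{C,b})$ otherwise. Both sides sum to 1 over $b$, so equality holds and the costs agree.

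A witness for $Q_{2t}(K)$ is also one for $S_{2t}(K)$ (Laurent 2003, Proposition 10). It vanishes on monomials of degree at most $2t$ that give two values to one variable. So $M_t(\mu)$ is a principal submatrix of its moment matrix. ∎

## 3 Cyclic operations

### 3.1 Preliminary results

Operations $g:D^m\to D$ act on tuples coordinatewise. A *polymorphism* of a relation is an operation preserving it. An operation is *idempotent* if $g(a,\dots,a)=a$, and *symmetric* if it is invariant under all permutations of its arguments. It is *cyclic* if $m\ge2$ and it is invariant under their cyclic shift.

A *fractional polymorphism* of $\Gamma$ is a distribution $\omega$ on $m$-ary operations such that
$$\mathbb E_{g\sim\omega}\,\phi(g(a^1,\dots,a^m))\le\frac1m\sum_{l=1}^m\phi(a^l)\tag{3}$$
for all $\phi\in\Gamma$ and all $a^1,\dots,a^m$ of finite cost. Let $\mathrm{supp}(\Gamma)$ be the set of operations having positive probability in some fractional polymorphism. We call $\Gamma$ **cyclic** if $\mathrm{supp}(\Gamma)$ contains a cyclic operation. For a crisp language this means that it has a cyclic polymorphism.

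The next two lemmas are known (Kozik and Ochremiak 2015, Thapper and Živný 2017). We prove them in the form needed here. Optimal assignments are understood to have finite cost.

**Lemma 2.** *For each $m$ there is an instance $I_m$ with variable set $D^m$ whose optimal assignments are exactly the $m$-ary members of $\mathrm{supp}(\Gamma)$. An operation lies in $\mathrm{supp}(\Gamma)$ if and only if it preserves the set of optimal assignments of every instance.*

*Proof.* By (3), members of $\mathrm{supp}(\Gamma)$ preserve optimality. For an $m$-ary $g$, let $\Delta(g)$ be the vector of all differences $\phi(g(a^1,\dots,a^m))-\frac1m\sum_l\phi(a^l)$ occurring in (3). Call $g$ feasible if $\Delta(g)$ is finite.

For each feasible $f\notin\mathrm{supp}(\Gamma)$, Farkas' lemma gives a rational $w\ge0$ with $w^T\Delta(f)>0$ and $w^T\Delta(g)\ge0$ for all feasible $g$. Let $w$ now be the sum of these vectors. Up to an additive constant, $w^T\Delta(g)$ is the cost of $g$ in an instance $I_m$ on $D^m$.

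The projections $\pi_1,\dots,\pi_m$ satisfy $\sum_l\Delta(\pi_l)=0$. So they are optimal, and every optimal assignment lies in $\mathrm{supp}(\Gamma)$. If $g$ preserves optimality, then $g=g(\pi_1,\dots,\pi_m)$ is optimal. Both assertions follow. ∎

**Lemma 3.** *If $\Gamma$ is cyclic, there is a set $D'\subseteq D$ with the following properties.*

(i) *$\Gamma$ has a unary fractional polymorphism all of whose operations map into $D'$.*

(ii) *The restriction $\Gamma'$ of $\Gamma$ to $D'$ has a fractional polymorphism of prime arity all of whose operations are idempotent and cyclic.*

*Proof.* Choose a unary $e\in\mathrm{supp}(\Gamma)$ with smallest image $D'$. Every instance with finite optimum has an optimal assignment with values in $D'$. Applying this to the instances $w^T\Delta(g)$ with $m=1$, and using the minimax theorem, gives (i).

The optimal assignments over $D'$ are the optimal assignments over $D$ with values in $D'$. By Lemma 2, a unary $u\in\mathrm{supp}(\Gamma')$ satisfies $u\circ e\in\mathrm{supp}(\Gamma)$, so $u$ is a permutation. Consider the group generated by the support of a unary fractional polymorphism of $\Gamma'$. By (3), the minimizers of $\phi$ on an orbit of this group form an invariant set. So $\phi$ is constant on orbits, and every such $u$ preserves all costs.

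Take a cyclic member of $\mathrm{supp}(\Gamma)$ and a prime $p$ dividing its arity. Repeating $p$ arguments periodically and composing with $e$ gives a cyclic $p$-ary member of $\mathrm{supp}(\Gamma')$. In a fractional polymorphism containing it, compose each $g$ with the inverse of the permutation $a\mapsto g(a,\dots,a)$. All operations become idempotent.

Among the $p$-ary fractional polymorphisms with idempotent operations, choose one maximizing the probability $\alpha>0$ of a cyclic operation. Draw $g,h$ independently from it, and let $\sigma$ be the cyclic shift. The operation $x\mapsto h(g(x),g(\sigma x),\dots,g(\sigma^{p-1}x))$ defines another such fractional polymorphism, and it is cyclic if $g$ or $h$ is. Hence $\alpha\ge1-(1-\alpha)^2$, so $\alpha=1$. ∎

We quote two deeper results. The first says that singleton arc consistency solves problems of bounded width (Kozik 2016, Corollary 3.1). Its hypothesis on polymorphisms implies bounded width by Barto and Kozik (2014).

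**Theorem 4.** (Kozik 2016) *Consider a finite system of constraints over a finite domain whose relations have a common idempotent symmetric polymorphism of every arity. Suppose that each variable $x$ has a nonempty set $P_x$ of values with the following property. For every $x$ and $a\in P_x$ there are nonempty sets $P'_y\subseteq P_y$, with $P'_x=\{a\}$, such that every constraint, restricted to these sets, projects onto $P'_y$ at each of its variables $y$. Then the system has a solution.*

**Theorem 5.** (Kolmogorov, Krokhin and Rolínek 2017) *Suppose that the cost functions of an instance have a common fractional polymorphism consisting of idempotent cyclic operations. Restrict each variable to the values that it takes in assignments of finite cost. Then the value of the basic linear relaxation equals the optimum.*

### 3.2 Stationary distributions

Fix an idempotent cyclic operation $c$ on $D$ of prime arity $p$. For a finite set $U$, define $\Phi:\mathbb C^{D^U}\to\mathbb C^{D^U}$ by
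$$\Phi(z)_b:=\sum_{c(a^1,\dots,a^p)=b}z_{a^1}\cdots z_{a^p}.$$
If $z$ is a distribution, $\Phi(z)$ is the law of $c$ applied to $p$ independent samples. The map $\Phi$ commutes with taking marginals. A distribution $\mu$ is *stationary* if $\Phi(\mu)=\mu$.

**Lemma 6.** *The equation $\Phi(z)=z$ has finitely many complex solutions.*

*Proof.* Since $p$ is prime, the nonconstant tuples $(a^1,\dots,a^p)$ fall into shift orbits of size $p$. As $c$ is cyclic and idempotent, $\Phi(z)_b\equiv z_b^p \pmod p$ as integer polynomials.

Let $d>(p-1)|D^U|$. Write each monomial $m$ of degree $d$ as $z_b^pm'$ for some $b$, and associate to it the form $m'\Phi(z)_b$. The square matrix expressing these forms in the monomial basis is congruent to the identity modulo $p$. It is therefore invertible over $\mathbb Q$.

On the solution set, $m'\Phi(z)_b=m'z_b$, which has degree less than $d$. So every monomial of degree $d$ agrees there with a polynomial of smaller degree. The polynomial functions on the solution set thus form a finite-dimensional space. Since polynomials interpolate arbitrary values on finite sets, the solution set is finite. ∎

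A stationary distribution $\mu$ on $D^W$ extends to a *recursive tree process* (see Aldous and Bandyopadhyay 2005). Let $\Omega_W$ be the set of labelings $\xi$ of the infinite rooted $p$-ary tree by elements of $D^W$ in which each label is $c$ applied to the labels of its children. By stationarity and Kolmogorov's theorem, there is a unique probability measure on $\Omega_W$ under which the labels at any one depth are independent with law $\mu$. Let $H_W$ be its real $L^2$ space. For $T\subseteq W$, let $E_T$ be the orthogonal projection onto the functions of $\xi|_T$.

**Lemma 7.** *The projections $E_T$ ($T\subseteq W$) commute.*

*Proof.* A labeling is determined by its restrictions to the $p$ subtrees below the root, and these are independent copies of the process. This identifies $H_W$ with $H_W^{\otimes p}$, and $E_T$ with $E_T^{\otimes p}$. Let $e_a$ be the indicator that the root has label $a$. It is identified with
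$$\sum_{c(a^1,\dots,a^p)=a}e_{a^1}\otimes\cdots\otimes e_{a^p}.$$

Put $A:=E_TE_UE_T$, so that $0\preceq A\preceq 1$ and $A$ is identified with $A^{\otimes p}$. For each integer $s\ge1$, the array $z_s(a,b):=\langle e_a,A^se_b\rangle$ is then a fixed point of $\Phi$ on $D^W\times D^W$. By Lemma 6, $z_s=z_{s'}$ for some $s<s'$. Thus $\langle e_a,(A^s-A^{s'})e_a\rangle=0$. The spectral measure of $e_a$ is therefore supported on $\{0,1\}$, and $A^2e_a=Ae_a$.

Iterating the identification, $A^2$ and $A$ agree on all tensor products of $p^h$ vectors $e_a$. These span the functions of the labels at depth $h$, and the union of these spaces over $h$ is dense. Hence $A^2=A$.

Finally, $B:=E_UE_T-A$ satisfies $B^*B=A-A^2=0$. So $E_UE_T=A$ is self-adjoint and equals $E_TE_U$. ∎

## 4 Comparing the Lasserre, Sherali-Adams and consistency relaxations

In Sections 4.1–4.3 we assume that the cost functions of $I$ have a common fractional polymorphism $\omega$ of prime arity $p$ consisting of idempotent cyclic operations. We fix one of these operations $c$ and define $\Phi$ from it. The operations of $\omega$ preserve each $\mathrm{Sol}_U$. They also preserve the largest $k$-consistent family, since the image of that family is again $k$-consistent.

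### 4.1 From Sherali-Adams to Lasserre

**Proposition 8.** *If $\mu$ is a solution of level $3t$ in which every $\mu_U$ is stationary, then $M_t(\mu)\succeq0$. Consequently, $\mathrm{Las}_t(I)\le\mathrm{SA}_{3t}(I)$ for $2t\ge r$.*

*Proof.* Build $H_W$ from $\mu_W$ for $|W|\le3t$. For $T\subseteq W$, restriction of labelings gives an isometry $J_T:H_T\to H_W$ with $J_TJ_T^*=E_T$. For $|T|,|U|\le t$, put
$$G_{TU}:=J_T^*J_U:H_U\to H_T,\qquad P_T^U:=G_{TU}G_{UT}=J_T^*E_UJ_T.$$
These operators do not depend on the choice of $W\supseteq T\cup U$.

Any three sets of size at most $t$ lie in a common $W$. Lemma 7 therefore shows that, for fixed $T$, the operators $P_T^U$ are pairwise commuting orthogonal projections. It also gives
$$P_T^{U'}G_{TU}=G_{TU}P_U^{U'}=G_{TU'}G_{U'U},\tag{4}$$
since all three expressions equal $J_T^*E_{U'}J_U$.

List the sets of size at most $t$ as $U_1,\dots,U_N$. Let $\Pi_j:=\prod_{l<j}(1-P_{U_j}^{U_l})$, an orthogonal projection on $H_{U_j}$. By (4),
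$$\sum_jG_{TU_j}\Pi_jG_{U_jU}=\sum_j\Big(\prod_{l<j}(1-P_T^{U_l})\Big)P_T^{U_j}G_{TU}=\Big(1-\prod_{l=1}^N(1-P_T^{U_l})\Big)G_{TU}.$$
The last product vanishes because $P_T^T=1$. Hence the vectors
$$v_{T,a}:=(\Pi_jG_{U_jT}\,e_a)_{j=1}^N\in\bigoplus_jH_{U_j}$$
satisfy $\langle v_{T,a},v_{U,b}\rangle=\langle e_a,G_{TU}e_b\rangle$. This is the corresponding entry of $M_t(\mu)$, which is thus a Gram matrix.

Suppose that $\mathrm{SA}_{3t}(I)<\infty$, and let $\mu$ be optimal. Each operation of $\omega$, applied to independent samples, turns $\mu$ into a solution of level $3t$. By (3), the average cost of these solutions is at most that of $\mu$. So each of them is optimal. Thus $\Phi$ maps the polytope of optimal solutions into itself, and Brouwer's theorem gives a stationary optimal solution. ∎

### 4.2 From local consistency to Sherali-Adams

A *$k$-system* consists of nonempty sets $\mathcal G_U$ ($|U|\le k$) of distributions supported on $\mathrm{Sol}_U$, with $\mathcal G_U|_T=\mathcal G_T$ for $T\subseteq U$. We look for a $k$-system in which every set has one element. We first fix the marginals of single variables.

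**Lemma 9.** *If $k\ge1$ and $I$ is $(k+1)$-consistent, there are stationary distributions $\mu_i$ ($i\in V$) and a $k$-system with $\mathcal G_{\{i\}}=\{\mu_i\}$ for all $i$.*

*Proof.* Let $(R_U)$ be the largest $(k+1)$-consistent family, and let $F_U$ be the set of stationary distributions supported on $R_U$. For $T\subseteq U$ and $\nu\in F_T$, the distributions on $R_U$ with marginal $\nu$ form a nonempty polytope preserved by $\Phi$. By Brouwer's theorem it meets $F_U$. So $(F_U)$ is a $(k+1)$-system.

*An auxiliary problem.* A *walk* $w$ is a finite sequence of subsets of $V$ of size at most $k$. Write $U(w)$ for its last set, with $U(w)=\emptyset$ for the empty walk. The walks form a tree under extension by one set. A *labeling of depth $h$* assigns to each walk $w$ of length at most $h$ a distribution $\sigma_w$ on $\mathrm{Sol}_{U(w)}$. Adjacent walks $w,w'$ must have the same marginal on $U(w)\cap U(w')$.

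Fix $h\ge1$. Let $X$ be the set of pairs $(w,i)$ with $w$ of length at most $h$ and $i\in U(w)$. Let $Z$ be the set of vectors $(\sigma_w|_{\{i\}})_{(w,i)\in X}$ obtained from labelings of depth $h$. It is compact and convex, and it is preserved by applying $\Phi$ to each coordinate.

Let $F$ be the set of all stationary distributions on $D$, which is finite by Lemma 6. Consider the system with variables $X$ and domain $F$ that has the constraint $Z\cap F^X$ and all equalities $(w,i)=(w',i)$. We verify the hypotheses of Theorem 4.

*Polymorphisms.* Fix $m$. Consider the symmetric maps $g$ from $F^m$ to distributions on $D$ that satisfy $g(\nu,\dots,\nu)=\nu$ and send $(Z\cap F^X)^m$ into $Z$. They form a compact convex set of finite dimension. This set contains the arithmetic mean and is preserved by $g\mapsto\Phi\circ g$. A fixed point takes its values in $F$, so it is an idempotent symmetric polymorphism of arity $m$.

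*Consistency.* Put $P_{(w,i)}:=F_{\{i\}}$. Given $i$ and $\nu\in F_{\{i\}}$, the sets
$$F'_U:=\{\sigma|_U:\ \sigma\in F_{U\cup\{i\}},\ \sigma|_{\{i\}}=\nu\}\qquad(|U|\le k)$$
form a $k$-system with $F'_{\{i\}}=\{\nu\}$. Put $P'_{(w,j)}:=F'_{\{j\}}$. Any element of $P'_{(w,j)}$ is a marginal of some $\sigma_w\in F'_{U(w)}$. Moving outward from $w$ in the tree, extend $\sigma_w$ to a labeling with all labels in the sets $F'_U$. This gives the projection property for $Z\cap F^X$. For the equalities it is immediate.

By Theorem 4 there are $\mu_i\in F$ and a labeling of depth $h$ whose marginals at $i$ all equal $\mu_i$. As $F^V$ is finite, one choice of $(\mu_i)$ works for all $h$. By compactness there is such a labeling of the whole tree. Then $\mathcal G_U:=\{\sigma_w:U(w)=U\}$ is a $k$-system, because any walk can be extended by any set. ∎

The marginals of larger sets can be fixed without losing further levels. We use the theorem of Earle and Hamilton (1970). It says that a holomorphic map from a bounded domain in $\mathbb C^d$ into a compact subset of that domain has a unique fixed point, to which all its orbits converge.

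**Lemma 10.** *Let $\mathcal D$ be a family of sets of size at most $k$ that contains the singletons and is closed under taking subsets. Suppose that some $k$-system has $\mathcal G_T=\{\mu_T\}$, with $\mu_T$ stationary, for all $T\in\mathcal D$. Let $W$ be a minimal set outside $\mathcal D$, with $|W|\le k$. Then the same holds for $\mathcal D\cup\{W\}$, with a suitable stationary $\mu_W$.*

*Proof.* Let $\mathcal G$ be the union of all $k$-systems with the given sets on $\mathcal D$. Taking convex hulls, or images under $\Phi$, produces such a system again. So each $\mathcal G_U$ is convex and preserved by $\Phi$. We may assume that $\mathcal G_W$ has more than one element.

*An invariant convex set.* Split $W$ into disjoint nonempty sets $T,T'$, which belong to $\mathcal D$. Let $\mathbb A$ be the complex affine hull of $\mathcal G_W$. A polynomial vanishing on $\mathcal G_W$ vanishes on $\mathbb A$, so $\Phi(\mathbb A)\subseteq\mathbb A$.

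Each $z\in\mathbb A$ vanishes outside $\mathrm{supp}\,\mu_T\times\mathrm{supp}\,\mu_{T'}$. On this product define the matrix
$$L(z)_{ab}:=\frac{z(a,b)}{\sqrt{\mu_T(a)\mu_{T'}(b)}}.$$
Its operator norm is the norm of the bilinear form $z(f,g):=\sum_{a,b} z(a,b)f(a)g(b)$ on the complex spaces $L^2(\mu_T)$ and $L^2(\mu_{T'})$. The set $\mathbb B:=\{z\in\mathbb A:\|L(z)\|\le1\}$ is compact and convex. It contains $\mathcal G_W$ by the Cauchy-Schwarz inequality.

We have $\Phi(z)(f,g)=z^{\otimes p}(f\circ c,g\circ c)$. By stationarity, composition with $c$ preserves both $L^2$ norms. Hence $\|L(\Phi(z))\|\le\|L(z)\|^p$, and $\Phi(\mathbb B)\subseteq\mathbb B$.

*Its interior.* Let $\mathbb B^\circ$ be the interior of $\mathbb B$ in $\mathbb A$. We claim that it contains the relative interior $\mathrm{ri}\,\mathcal G_W$.

Take $\rho\in\mathrm{ri}\,\mathcal G_W$, and put $M:=L(\rho)$ and $Y:=\ker(1-M^*M)$. If $\rho\pm\delta\in\mathcal G_W$, then $\|M\pm L(\delta)\|\le1$. By the parallelogram law, $L(\delta)$ vanishes on $Y$ and $L(\delta)^*$ vanishes on $MY$. Such vectors $\delta$ span the direction space of $\mathbb A$ over $\mathbb C$, so the same holds for every $\delta$ in that space.

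Therefore $M+L(\delta)$ maps $Y$ isometrically onto $MY$, and maps $Y^\perp$ into $(MY)^\perp$. Its norm on $Y^\perp$ is less than 1 when $\delta$ is small. This proves the claim.

*A limit that is constant.* For $0<\lambda<1$ define polynomial maps, on every $\mathbb C^{D^U}$, by
$$\Psi_{\lambda,0}(z):=z,\qquad \Psi_{\lambda,l+1}(z):=(1-\lambda)z+\lambda\Phi(\Psi_{\lambda,l}(z)).$$
Let $z\in\mathbb B^\circ$. The map $y\mapsto(1-\lambda)z+\lambda\Phi(y)$ sends $\mathbb B^\circ$ into the compact subset $(1-\lambda)z+\lambda\mathbb B$ of $\mathbb B^\circ$. By the Earle-Hamilton theorem, $\Psi_{\lambda,l}(z)$ converges as $l\to\infty$. Its limit satisfies
$$\Psi_\lambda(z)=(1-\lambda)z+\lambda\Phi(\Psi_\lambda(z)).\tag{5}$$

On $\mathbb B^\circ$ all these maps take values in $\mathbb B$. By Montel's theorem, $\Psi_\lambda$ is holomorphic, and for some sequence $\lambda_j\to1$ the maps $\Psi_{\lambda_j}$ converge to a holomorphic map. By (5), the values of this limit are fixed points of $\Phi$. Since $\mathbb B^\circ$ is connected, Lemma 6 shows that the limit is a constant $\mu_W$.

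*The new system.* Fix a nonprincipal ultrafilter on $\mathbb N$. For any distribution $\sigma$ on any $\mathrm{Sol}_U$, put $\Psi(\sigma):=\lim_j\lim_l\Psi_{\lambda_j,l}(\sigma)$, with both limits taken along the ultrafilter. This is a distribution on $\mathrm{Sol}_U$. The map $\Psi$ commutes with marginals and fixes stationary distributions.

A linear map sends the relative interior of a convex set onto the relative interior of its image (Rockafellar 1970, Theorem 6.6). So the sets $\mathrm{ri}\,\mathcal G_U$ form a $k$-system, and so do the sets $\Psi(\mathrm{ri}\,\mathcal G_U)$. The latter system has $\{\mu_T\}$ at each $T\in\mathcal D$ and $\{\mu_W\}$ at $W$. ∎

**Proposition 11.** *If $k\ge r$ and $I$ is $(k+1)$-consistent, then $\mathrm{SA}_k(I)<\infty$.*

*Proof.* Start from Lemma 9, and apply Lemma 10 until $\mathcal D$ contains all sets of size at most $k$. ∎

### 4.3 From the basic relaxation to Sherali-Adams

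Symmetric fractional polymorphisms round solutions of the basic relaxation (see Kolmogorov, Thapper and Živný 2015). A cyclic language need not have them in all arities. We construct a substitute that is defined on only $k$ variables at a time.

**Proposition 12.** *If $k\ge r$, then $\mathrm{SA}_k(I)\le\mathrm{LP}_{k+2}(I)$.*

*Proof.* Assume that the right side is finite. Let $(R_U)$ be the largest $(k+2)$-consistent family, and put $D_i:=R_{\{i\}}$. Let $A_C$ be the set of $a\in\prod_{i\in V_C}D_i$ with $\phi_C(a)<\infty$.

Fix $i$ and $b\in D_i$, and add to $I$ the constraints $x_i=b$ and $x_j\in D_j$ ($j\in V$). They are preserved by the operations of $\omega$. The sets $\{a|_U:a\in R_{U\cup\{i\}},\ a_i=b\}$ show that the new instance is $(k+1)$-consistent. Proposition 11 therefore gives:

$(*)$ For all $i$ and $b\in D_i$, there is a solution of level $k$ and finite cost in which $x_i=b$ and every $x_j\in D_j$ almost surely.

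Let $O_i$ be the set of maps $D_i^m\to D_i$. An $m$-ary *local operation* $\gamma$ is a family of distributions on $\prod_{i\in U}O_i$ ($|U|\le k$) with consistent marginals. Write $g_i$ for its random map at $i$. For $\alpha=(a^1,\dots,a^m)\in A_C^m$, put
$$\Delta_{C,\alpha}(\gamma):=\mathbb E\,\phi_C\big((g_i(a_i^1,\dots,a_i^m))_{i\in V_C}\big)-\frac1m\sum_l\phi_C(a^l).$$
Call $\gamma$ *admissible* if the vector $\Delta(\gamma)$ is finite, and *improving* if $\Delta(\gamma)\le0$. Call it *symmetric at $i$* if $g_i$ is almost surely symmetric.

*Step 1: for all $i$ and $m$, some improving $m$-ary local operation is symmetric at $i$.*

The admissible local operations that are symmetric at $i$ form a polytope. By separation, it suffices to find one with $w^T\Delta(\gamma)\le0$ for each rational $w\ge0$. For $g\in O_i$, put
$$f(g):=\min\{w^T\Delta(\gamma):\ \gamma\text{ admissible},\ g_i=g\text{ almost surely}\}.$$
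Regard $f$ as a cost function on $D^X$, where $X:=D_i^m$, with value $\infty$ outside $O_i$. Its finite values are rational, being optima of rational linear programs.

The distribution $\omega$ is a fractional polymorphism of $f$. Indeed, take minimizers for $g^1,\dots,g^p$, sample them independently, and apply an operation of $\omega$ pointwise to the sampled maps. The result is admissible, and its map at $i$ is that operation applied to $g^1,\dots,g^p$. By (3), its value of $w^T\Delta$, averaged over $\omega$, is at most $\frac1p\sum_lf(g^l)$.

Consider the instance on $X$ with the term $f$ and with equality constraints between tuples that are permutations of each other. Its assignments of finite cost are symmetric maps in $O_i$. By $(*)$, each constant map with value in $D_i$ has finite cost: take $g_j$ to be the constant map with value $x_j$. So the restriction in Theorem 5 leaves every variable with the domain $D_i$.

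Using the same projection at every variable shows that $\frac1m\sum_lf(\pi_l)\le0$. Under the uniform distribution on $\pi_1,\dots,\pi_m$, the marginal at $x\in X$ is the empirical distribution of the entries of $x$. Permuting $x$ does not change it. This gives a point of the basic relaxation with value at most 0. By Theorem 5, some symmetric $g$ has $f(g)\le0$, as required.

*Step 2: for every $m$, some improving $m$-ary local operation is symmetric at all variables.*

Let $\gamma$ be improving, $m$-ary, and symmetric at each $j\in W$. By Step 1, take an improving $m!$-ary local operation that is symmetric at a further variable $i$. Sample its maps $h_j$ independently of the maps $g_j$ of $\gamma$, and put
$$g'_j(x):=h_j\big((g_j(\sigma x))_{\sigma\in\mathrm{Sym}(m)}\big).$$
Applying the two improving inequalities in turn shows that this local operation is improving. For $j\in W$, permuting $x$ does not change the arguments of $h_j$. For $j=i$, it permutes them. So the new operation is symmetric on $W\cup\{i\}$, and Step 2 follows by induction.

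*Step 3: rounding.*

Take a rational optimal point for $\mathrm{LP}_{k+2}(I)$, with common denominator $m$. Represent its distribution at $C$ by a list $\alpha_C\in A_C^m$, and its distribution at $i$ by a list $\beta_i\in D_i^m$. For $i\in V_C$, the $i$-th coordinates of $\alpha_C$ form a permutation of $\beta_i$.

With $\gamma$ from Step 2, the random values $g_i(\beta_i)$ define a solution of level $k$. By symmetry and the inequalities $\Delta_{C,\alpha_C}(\gamma)\le0$, its cost is at most $\mathrm{LP}_{k+2}(I)$. ∎

### 4.4 The comparison theorem

**Theorem 13.** *Let $\Gamma$ be a cyclic language with arities at most $r$, let $I$ be an instance over $\Gamma$, and let $k\ge r$ and $2t\ge r$. Then*
$$\mathrm{LP}_k(I)\le\mathrm{SA}_k(I)\le\mathrm{LP}_{k+2}(I),\qquad \mathrm{SA}_{2t}(I)\le\mathrm{Las}_t(I)\le\mathrm{SA}_{3t}(I).$$
*If $I$ is $(k+1)$-consistent, then $\mathrm{SA}_k(I)<\infty$. If $I$ is $(3t+1)$-consistent, then $\mathrm{Las}_t(I)<\infty$.*

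*Proof.* The two left inequalities are (2). Let $I'$ be the restriction of $I$ to the set $D'$ of Lemma 3. Propositions 8, 11 and 12 apply to $I'$. Solutions for $I'$ are solutions for $I$, so $\mathrm{SA}_k(I)\le\mathrm{SA}_k(I')$ and $\mathrm{Las}_t(I)\le\mathrm{Las}_t(I')$.

Each operation in Lemma 3(i) sends consistent families for $I$ to consistent families for $I'$. Applying one such random operation to all variables gives $\mathrm{SA}_l(I')\le\mathrm{SA}_l(I)$ and $\mathrm{LP}_l(I')\le\mathrm{LP}_l(I)$ for all $l\ge r$. All assertions therefore pass from $I'$ to $I$. ∎

**Corollary 14.** *For an instance $I$ over a cyclic language with arities at most $r$, and $t\ge1$, the minimum of its objective over each of $N^t(K)$, $N^t_+(K)$, $S_t(K)$ and $Q_t(K)$ is at most $\mathrm{LP}_{3r(t+1)+2}(I)$.*

*Proof.* The set $Q_t(K)$ is contained in the other three (Laurent 2003). Apply Lemma 1 and Theorem 13. ∎

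For an infeasible instance, let $w$ be the least $k\ge r$ for which it is not $k$-consistent. Let $s$ be the least $k\ge r$ with $\mathrm{SA}_k=\infty$, and let $\ell$ be the least integer $t\ge r/2$ with $\mathrm{Las}_t=\infty$.

**Corollary 15.** *Every infeasible instance over a cyclic language satisfies*
$$w-1\le s\le w,\qquad \frac{w-1}{3}\le\ell\le\Big\lceil\frac w2\Big\rceil.$$

*Proof.* The upper bounds follow from (2), and the lower bounds from the last two assertions of Theorem 13. ∎

For example, this covers constraints given by cosets of subgroups of powers of any finite group. They are preserved by the Mal'tsev operation $xy^{-1}z$, and hence by a cyclic operation (Barto and Kozik 2012).

**An algorithmic comparison.** The largest $k$-consistent family is found by deletions from lists of total length $(n|D|)^{O(k)}$. Computing $\mathrm{LP}_k(I)$ then takes one linear program in the original coordinates. For a cyclic language, a bound at least as strong as $\mathrm{Las}_t(I)$ can thus be computed exactly, in polynomial time for fixed $t$, without semidefinite programming.

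## 5 Two examples

The factor 3 in Theorem 13 cannot be lowered for any $t$.

**Example 16.** Take three disjoint sets $X,Y,Z$ of $t$ Boolean variables each. Require that each of $X\cup Y$, $Y\cup Z$ and $X\cup Z$ have odd sum. These constraints have arity $2t$ and the cyclic polymorphism $x+y+z \bmod 2$.

A proper subset $U$ of the variables contains at most one scope. So the uniform distributions on the sets $\mathrm{Sol}_U$ are consistent, and $\mathrm{SA}_{3t-1}=0$. Let $\chi_X,\chi_Y,\chi_Z$ be the three parities, with values $\pm1$. A positive semidefinite moment matrix would give $0\le\mathbb E(\chi_X+\chi_Y+\chi_Z)^2=3-6$. Hence $\mathrm{Las}_t=\infty$.

For $k=2$, the extra level of consistency is also necessary.

**Example 17.** Let $V=\{1,2,3,4\}$ and $D=\{0,1,2,3,4\}$. For each pair $i\ne j$, require that $x_i=j$ or $x_j=i$. These constraints are preserved by the cyclic ternary operation that returns a repeated argument if there is one, and 0 otherwise.

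Every value of $x_i$ is compatible with $x_j=i$, so the instance is 2-consistent. A solution of level 2 and finite cost would give
$$6\le\sum_{i<j}\big(\mu_{\{i\}}(j)+\mu_{\{j\}}(i)\big)\le4.$$
Hence $\mathrm{SA}_2=\infty$. We do not know whether the extra level is needed for $k\ge3$.

## 6 Languages that are not cyclic

The pigeonhole principle has sum of squares proofs of low degree (Grigoriev, Hirsch and Pasechnik 2002), but needs many Sherali-Adams levels (Dantchev, Martin and Rhodes 2009). We transfer this separation to every language that is not cyclic. The reduction is of the kind used by Thapper and Živný (2018) and Atserias and Ochremiak (2019).

**Theorem 18.** *If $\Gamma$ is not cyclic, there is a constant $t$ such that the following hold for every $m\ge t$.*

(i) *Some instance with $O(m^3)$ variables satisfies $\mathrm{SA}_m(I)<\mathrm{Las}_t(I)$.*

(ii) *If $\Gamma$ is crisp, some $m$-consistent instance with $O(m^2)$ variables satisfies $\mathrm{SA}_t(I)=\infty$.*

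*Proof.* Fix a prime $p>|D|$. Let $\Theta$ be the set of optimal assignments of the instance $I_p$ of Lemma 2, regarded as a relation of arity $q:=|D|^p$.

If $\Theta$ had a cyclic polymorphism, it would have one of arity $p$. This is the theorem of Barto and Kozik (2012), applied to the core of $(D,\Theta)$. Applying that polymorphism to $\pi_1,\dots,\pi_p\in\Theta$ would put it in $\Theta\subseteq\mathrm{supp}(\Gamma)$. So $\Theta$ has no cyclic polymorphism.

By Barto, Opršal and Pinsker (2018, Theorems 1.3 and 1.4), every finite relational structure is then homomorphically equivalent to a primitive positive power of $(D,\Theta)$. We use this for the nonempty Boolean relations of arity at most 3. It gives an integer $d$, maps $\alpha:\{0,1\}\to D^d$ and $\beta:D^d\to\{0,1\}$, and a *gadget* for each relation $B$. The gadget is a conjunction of $\Theta$-constraints and equalities, on one block of $d$ variables per argument of $B$ and on some auxiliary variables. It has two properties:

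- the image under $\alpha$ of any tuple of $B$ extends to a solution of the gadget;
- the image under $\beta$ of the blocks of any solution belongs to $B$.

Fix $t$ at least as large as $r$, $q$ and the number of variables of every gadget.

(i) Put $N:=2m+6$. For pigeons $1\le u\le N+1$ and holes $1\le v\le N$, consider the Boolean system
$$y_{u0}=0,\qquad y_{uv}=y_{u,v-1}+x_{uv},\qquad y_{uN}=1,\tag{6}$$
$$x_{uv}+x_{u'v}\le1\qquad(u\ne u').\tag{7}$$
Replace its variables by blocks and its constraints by gadgets. Identify variables joined by equalities, and replace each $\Theta$-constraint by a copy of $I_p$. The resulting instance $I$ has $O(m^3)$ variables.

Let $\theta$ be the number of copies times the optimum of $I_p$. A solution of level at least $t$ has cost at least $\theta$. Equality holds exactly when every $\Theta$-constraint holds almost surely.

Suppose that $\mathrm{Las}_t(I)=\theta$. Let $X_{uv}$ be $\beta$ applied to the block of $x_{uv}$. Taking expectations in (6) gives $\sum_v\mathbb E X_{uv}=1$ for every $u$. Positive semidefiniteness and (7) give
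$$0\le\mathbb E\Big(1-\sum_uX_{uv}\Big)^2=1-\sum_u\mathbb EX_{uv}$$
for every $v$. Summing yields $N+1\le N$. Hence $\mathrm{Las}_t(I)>\theta$.

To bound $\mathrm{SA}_m(I)$, fix an extension for each gadget and each tuple of its relation. Through $\alpha$ and these extensions, each variable before the identifications becomes a function of the holes occupied by at most two pigeons. Every gadget is satisfied whenever its pigeons are placed injectively.

Say that two variables *agree* if they are equal under every injective placement of the pigeons on which they depend. Agreement is transitive, since injective placements extend to any set of at most $6\le N$ pigeons. So identified variables agree, and we may use one representative from each class.

For a set of at most $m$ classes, place the at most $2m$ pigeons of their representatives by a uniformly random injection. These distributions have consistent marginals. Each $\Theta$-constraint holds, because a placement for its $q\le m$ representatives extends to the pigeons of its gadget. Thus $\mathrm{SA}_m(I)=\theta$.

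(ii) Replace (7) by $z_{0v}=0$ and $z_{uv}=z_{u-1,v}+x_{uv}$, with Boolean $z_{uv}$. The same construction now has $O(m^2)$ variables. As $\Gamma$ is crisp, a solution of level $t$ and finite cost satisfies every gadget almost surely. Taking expectations gives $\sum_v\mathbb EX_{uv}=1$ and $\sum_u\mathbb EX_{uv}\le1$, which is impossible. So $\mathrm{SA}_t(I)=\infty$.

Each variable is now determined by the partners of at most one pigeon and one hole in a matching that covers them. Edges meeting neither can be discarded. A matching with fewer than $N$ edges extends to cover any further pigeon or hole. So we may choose representatives as before.

For $|U|\le m$, let $R_U$ consist of the assignments induced by matchings that cover the pigeons and holes on which $U$ depends. The extension property shows that $R_U$ is a nonempty subset of $\mathrm{Sol}_U$ and that $R_U|_T=R_T$ for $T\subseteq U$. ∎

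**Corollary 19.** *For a finite language $\Gamma$ with arities at most $r$, the following assertions are equivalent.*

(i) *$\Gamma$ is cyclic.*

(ii) *$\mathrm{Las}_t(I)\le\mathrm{LP}_{3t+2}(I)$ for all instances $I$ and all $t\ge r/2$.*

(iii) *For every $t\ge r/2$ there is a $k\ge r$ such that $\mathrm{Las}_t(I)\le\mathrm{SA}_k(I)$ for all instances $I$.*

*Proof.* Theorem 13 gives (i) $\Rightarrow$ (ii), relation (2) gives (ii) $\Rightarrow$ (iii), and Theorem 18(i) gives (iii) $\Rightarrow$ (i). ∎

## References

Aldous, D.J., Bandyopadhyay, A. 2005. A survey of max-type recursive distributional equations. *Annals of Applied Probability* **15** 1047–1110.

Atserias, A., Ochremiak, J. 2018. Definable ellipsoid method, sums-of-squares proofs, and the isomorphism problem. In *Proceedings of LICS 2018*.

Atserias, A., Ochremiak, J. 2019. Proof complexity meets algebra. *ACM Transactions on Computational Logic* **20**(1).

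Barto, L., Kozik, M. 2012. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science* **8**(1).

Barto, L., Kozik, M. 2014. Constraint satisfaction problems solvable by local consistency methods. *Journal of the ACM* **61**(1).

Barto, L., Opršal, J., Pinsker, M. 2018. The wonderland of reflections. *Israel Journal of Mathematics* **223** 363–398.

Brown-Cohen, J., Raghavendra, P. 2016. Correlation decay and tractability of CSPs. In *Proceedings of ICALP 2016*.

Bulatov, A.A. 2017. A dichotomy theorem for nonuniform CSPs. In *Proceedings of FOCS 2017*.

Dantchev, S., Martin, B., Rhodes, M. 2009. Tight rank lower bounds for the Sherali-Adams proof system. *Theoretical Computer Science* **410** 2054–2063.

Earle, C.J., Hamilton, R.S. 1970. A fixed point theorem for holomorphic mappings. *Proceedings of Symposia in Pure Mathematics* **16** 61–65.

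Grigoriev, D. 2001. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science* **259** 613–622.

Grigoriev, D., Hirsch, E.A., Pasechnik, D.V. 2002. Complexity of semialgebraic proofs. *Moscow Mathematical Journal* **2** 647–679.

Kolmogorov, V., Krokhin, A., Rolínek, M. 2017. The complexity of general-valued CSPs. *SIAM Journal on Computing* **46** 1087–1110.

Kolmogorov, V., Thapper, J., Živný, S. 2015. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing* **44** 1–36.

Kozik, M. 2016. Weak consistency notions for all the CSPs of bounded width. In *Proceedings of LICS 2016*. arXiv:1605.00565.

Kozik, M., Ochremiak, J. 2015. Algebraic properties of valued constraint satisfaction problem. In *Proceedings of ICALP 2015*.

Kun, G., Szegedy, M. 2016. A new line of attack on the dichotomy conjecture. *European Journal of Combinatorics* **52** 338–367.

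Lasserre, J.B. 2001. An explicit exact SDP relaxation for nonlinear $0-1$ programs. *Lecture Notes in Computer Science* **2081** 293–303.

Laurent, M. 2003. A comparison of the Sherali-Adams, Lovász-Schrijver and Lasserre relaxations for $0-1$ programming. *Mathematics of Operations Research* **28** 470–496.

Lovász, L., Schrijver, A. 1991. Cones of matrices and set-functions and $0-1$ optimization. *SIAM Journal on Optimization* **1** 166–190.

Roberson, D.E., Seppelt, T. 2024. Lasserre hierarchy for graph isomorphism and homomorphism indistinguishability. *TheoretiCS* **3**.

Rockafellar, R.T. 1970. *Convex Analysis.* Princeton University Press.

Schoenebeck, G. 2008. Linear level Lasserre lower bounds for certain $k$-CSPs. In *Proceedings of FOCS 2008*.

Sherali, H.D., Adams, W.P. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* **3** 411–430.

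Thapper, J., Živný, S. 2017. The power of Sherali-Adams relaxations for general-valued CSPs. *SIAM Journal on Computing* **46** 1241–1279.

Thapper, J., Živný, S. 2018. The limits of SDP relaxations for general-valued CSPs. *ACM Transactions on Computation Theory* **10**(3).

Zhuk, D. 2020. A proof of the CSP dichotomy conjecture. *Journal of the ACM* **67**(5).
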